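# Retesting Stops Zig-Zagging: An Exact Law for Sequential Strategic Screening

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent who takes several tests one after another can change her features between them. She may then pass them all far more cheaply than if they were given at once. We ask whether a firm can remove this advantage simply by giving the tests again, and we determine exactly how often it must do so.

Suppose that costs are Euclidean, tests are convex, and one pass through the pipeline costs, in the worst case, a fraction $\sin\theta$ of the simultaneous cost. After $R$ passes, alternately forward and backward, this fraction is exactly $\sin(\min\{R\theta,\pi/2\})$. Hence $\lceil \pi/(2\theta)\rceil$ passes are necessary and sufficient, for every pipeline in every dimension. In the worst case, new linear tests save only a constant factor over retesting, unless exponentially many are used. Among norm costs, retesting works for all linear pipelines if and only if the norm is strictly convex.

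## 1 Introduction

A firm with several requirements often has to check them at different times. Cohen, Sharifi-Malvajerdi, Stangl, Vakilian and Ziani [6], in work that forms Chapter 5 of Stangl's thesis [13], showed that this changes how agents behave. An agent can *zig-zag*: she meets one requirement, gives it up, and then meets the next. Meeting all the requirements together can cost more by an unbounded factor.

Zig-zagging matters most when the changes are real, as with training or restructuring. A bank may satisfy a liquidity rule in one month and a leverage rule in the next without ever being sound. Stricter thresholds would turn away agents who already qualify. Repeating a test turns away none of them. This suggests the following question.

> *Can a firm that gives one test at a time, in a fixed public order, reproduce simultaneous testing by repeating its tests? How many repetitions does it need?*

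One might expect the answer to depend on the number of tests, the dimension, and the shape of the qualified region. In fact it depends only on how much zig-zagging can save in a single pass.

**Our Contributions.** Let $\rho=1/\sin\theta$ be the largest factor that an agent can save in one pass through a pipeline of $k$ tests. We call $\theta$ the *angle* of the pipeline.

In Section 3 we show that angles are superadditive under concatenation, and exactly additive when a pipeline is run back and forth, until they reach $\pi/2$. Thus exactly $\lceil\pi/(2\theta)\rceil$ passes eliminate zig-zagging. After that many passes, every best response ends in the qualified region. We also give a formula for $\theta$ for any number of linearly independent tests.

In Section 4 the firm may use arbitrary new linear tests. The worst-case number it needs lies between $\frac1{60}\min\{k\rho,2^{k/2}\}$ and $\min\{k\lceil\pi\rho/2\rceil,8^k\}$.

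In Section 5 we characterize the norms under which retesting works. For $\ell_p$ costs with $1<p<\infty$, every pipeline needs $\Theta_p(\rho)$ passes. For $\ell_1$ and $\ell_\infty$ costs, retesting can fail forever.

**Related Work.** Strategic classification goes back to [3, 8]. For pipelines, [6] gives a convex program for the best response and a closed form for two tests in the plane. It also gives conditions under which one pass admits no zig-zagging.

The closest later work is by Qiu and Shan [11], who design procedures with two tests in the plane, each given once. When changes are real, they show that simultaneous testing is first best, and that a random order can match it under further conditions. We match simultaneous testing with a deterministic public order, for any number of tests.

The closest mathematics comes from billiards. Unfolding a path around a corner is classical and underlies Sinai's collision bound [12]. Burago, Ferleger and Kononenko [4] bound collisions by gluing copies of space along convex sets. The account of their method in [1, §§2.4–2.5] treats convex bodies with uniformly wide corners. It constructs a sequence of these bodies such that shortest paths visiting them in order, between any two endpoints, pass through their intersection. This property is stronger than the one we need, so the *existence* of a finite retesting schedule is implicit there under that hypothesis. The construction is recursive, and its length is exponential in $k$. Our schedules have length $O(k\rho)$, and our count of passes is exact for each instance. We know of no earlier form of this exact law.

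## 2 Our Model

We use the model of [6], but allow convex tests. A *test* is a closed convex set $H\subseteq\mathbb R^d$, consisting of the feature vectors that pass it. It is *linear* if $H=\{y:w^\top y\ge b\}$ with $w\neq0$.

The firm has a *pipeline* $\sigma=(H_1,\dots,H_k)$. Its *qualified region* $P=\bigcap_iH_i$ is assumed to be neither empty nor all of $\mathbb R^d$. Until Section 5, moving from $x$ to $y$ costs the Euclidean distance $|x-y|$. Passing all tests simultaneously then costs
$$D(x)=|x-\Pi(x)|,$$
where $\Pi(x)$ is the point of $P$ nearest to $x$.

A *schedule* is a finite sequence of tests, each containing $P$. Agents know the schedule in advance.

**Definition 1 (Sequential Cost).** A *route* for a schedule $\tau=(G_1,\dots,G_N)$ is a sequence $x_0,\dots,x_N$ with $x_t\in G_t$ for $t\ge1$. Its *length* is $\sum_t|x_t-x_{t-1}|$. The cost $c_\tau(x)$ is the least length of a route with $x_0=x$. A route attaining it is a *best response*.

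An agent can move to $\Pi(x)$ and stay there, so $c_\tau\le D$.

**Definition 2 (Angle and Zig-Zag Ratio).** The *angle* $\theta(\tau)\in[0,\pi/2]$ and the *zig-zag ratio* $\rho(\tau)\in[1,\infty]$ are given by
$$\sin\theta(\tau)=\frac1{\rho(\tau)}=\inf_{x\notin P}\frac{c_\tau(x)}{D(x)}.$$
The schedule is *zig-zag-proof* if $c_\tau=D$, that is, if $\theta(\tau)=\pi/2$.

We write $\bar\tau$ for the reversal of $\tau$ and $\tau\tau'$ for concatenation. The schedule $\tau^R=\tau\tau\cdots\tau$ makes $R$ passes in the same order. The schedule $\tau^{[R]}=\tau\bar\tau\tau\cdots$ makes $R$ passes back and forth. Deleting a test never increases the cost, and merging two consecutive copies of a test does not change it.

## 3 Retesting under Euclidean Costs

### 3.1 A Warm-Up with Two Tests

**Example 1.** Let two half-planes intersect in a wedge of angle $\theta<\pi/2$. The opposite wedge separates the points passing only the first test from those passing only the second. Place an agent on the side of the opposite wedge that passes the first test, at distance $1$ from the apex.

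Her simultaneous cost is $1$, but one crossing of the opposite wedge costs only $\sin\theta$. Alternating the tests makes her cross it $R$ times. Reflecting the wedge at each crossing shows that this costs $\sin R\theta$ as long as $R\theta\le\pi/2$. Beyond that point she does best to walk to the apex.

A general pipeline has no single apex. It can have exponentially many corners, and an agent can move among them while she is retested. Nevertheless, every pipeline obeys the same law as the wedge.

### 3.2 The Exact Law

**Theorem 1 (Angles Add).** *For all schedules $\tau,\tau'$ and all $R\ge1$:*

1. $\theta(\bar\tau)=\theta(\tau)$;
2. $\theta(\tau\tau')\ge\min\{\theta(\tau)+\theta(\tau'),\pi/2\}$;
3. $\theta(\tau^{[R]})=\min\{R\,\theta(\tau),\pi/2\}$.

The proofs for this section are in Section 7. The main idea is to view each pass from the point of $P$ nearest to where that pass *ends*. Every point of a route can be slid toward this center without failing its test. A route that sweeps a small angle around the center can therefore be turned into a cheap route for the reversed schedule. So each pass must sweep a definite angle, and sweeping costs length.

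**Corollary 2 (Number of Passes).** *Let $\theta=\theta(\sigma)$. If $\theta=0$, no schedule made of the tests of $\sigma$ is zig-zag-proof. If $\theta>0$, then*
$$\sigma^{[R]}\text{ is zig-zag-proof}\iff R\ge\left\lceil\frac{\pi}{2\theta}\right\rceil .$$
*The least $R$ for which $\sigma^R$ is zig-zag-proof lies between $\lceil\frac\pi{4\theta}+\frac12\rceil$ and $\lceil\frac\pi{2\theta}\rceil$. The lower value is attained when $k=2$, and the upper value when $\sigma=\bar\sigma$.*

Equality of costs also determines where agents end up.

**Proposition 3.** *A schedule is zig-zag-proof if and only if every best response of every agent $x$ ends at $\Pi(x)$.*

Suppose, then, that feature changes are real and agents best respond. Whatever their budgets, $\lceil\pi/(2\theta)\rceil$ passes accept the same agents as simultaneous testing. Each accepted agent pays the same cost and finishes truly qualified.

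### 3.3 Evaluating the Angle

For linearly independent tests, the angle is determined by the worst place to cut the pipeline in two. The angle between two cones means the least angle between a nonzero vector of one and a nonzero vector of the other.

**Theorem 4.** *Let $\sigma$ consist of linear tests whose normals $w_1,\dots,w_k$ are linearly independent. Then*
$$\rho(\sigma)=\max_{1\le t\le k}\ \max_{\mu\ge0,\ \mu\ne0}\ \frac{\big|\sum_{i\ge t}\mu_iw_i\big|}{\big|\sum_{i}\mu_iw_i\big|}.\tag{1}$$
*Equivalently, $\theta(\sigma)$ is the smaller of $\pi/2$ and*
$$\min_{2\le t\le k}\angle\big(-\operatorname{cone}(w_1,\dots,w_{t-1}),\ \operatorname{cone}(w_t,\dots,w_k)\big).$$
*Moreover $\theta(\sigma)\ge2\arctan(1/\chi)$, where $\chi$ is the condition number of the matrix $W$ with columns $w_i$.*

For two tests forming an acute wedge, this is the angle used in [6]. For independent tests in general, one pass is zig-zag-proof exactly when all $w_i^\top w_j\ge0$. The last bound gives a sufficient number of passes that is easy to compute.

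**Example 2.** Let $k$ be even, and let test $i$ require $y_i\le y_{i+1}$ in $\mathbb R^{k+1}$. The two cones at cut $t$ consist of zero-sum vectors on $t$ and $k+2-t$ coordinates, and they share only coordinate $t$.

A coordinate of a zero-sum unit vector in $\mathbb R^n$ has absolute value at most $\sqrt{1-1/n}$. Both cones attain this bound at coordinate $t$, with the same sign. The middle cut is therefore the worst, and $\cos\theta=k/(k+2)$. This pipeline needs $(\pi/4+o(1))\sqrt k$ back-and-forth passes, although any two of its tests need at most two.

For general tests there is a bound that holds in every order. Let
$$\kappa=\sup_{x\notin P}\frac{D(x)}{\max_i\operatorname{dist}(x,H_i)}.$$
Hoffman's theorem [9] states that $\kappa<\infty$ when the tests are linear. For convex tests, finiteness of $\kappa$ is known as linear regularity [2].

**Theorem 5.** *Every schedule that includes each of $H_1,\dots,H_k$ has angle at least $\min\{2\arcsin(1/\kappa),\pi/2\}$. Consequently $\lceil\pi\kappa/4\rceil$ passes, each in an arbitrary order, are zig-zag-proof.*

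In particular, retesting succeeds for every linear pipeline.

## 4 Can New Tests Replace Retesting?

The firm might instead design new tests, such as weighted averages of its scores. In Example 1, adding the average of the two normalized tests gives $\kappa\le\sqrt2$. By Theorem 5, three tests then suffice, however thin the wedge is. We show that this shortcut is not available in general.

A sequence of linear tests *simulates* $\sigma$ if its sequential cost equals $D$ everywhere. Consider all pipelines, in any dimension, with at most $k$ linear tests and zig-zag ratio at most $\rho$. Let $N(k,\rho)$ be the least number such that each of them is simulated by a sequence of at most that many linear tests.

**Theorem 6.** *For all $k\ge1$ and $\rho\ge1$,*
$$\tfrac1{60}\min\{k\rho,\ 2^{k/2}\}\ \le\ N(k,\rho)\ \le\ \min\{k\lceil\pi\rho/2\rceil,\ 8^k\}.$$

Thus $N(k,\rho)=\Theta(k\rho)$ whenever $k\rho\le2^{k/2}$, and plain retesting attains this order. The hard pipeline has exponentially many thin corners. A new test can repair one of them, but on average it does little for the others.

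Approximation does not help. A sequence whose cost lies between $D/2$ and $D$ is a schedule of angle at least $\pi/6$. By Theorem 1, three passes through it simulate $\sigma$ exactly.

## 5 Retesting under Other Norms

Now let moving from $x$ to $y$ cost $\|x-y\|$ for an arbitrary norm on $\mathbb R^d$. Define $D$, $c_\tau$ and $\rho$ using this norm. Its modulus of convexity is
$$\delta(\varepsilon)=\inf\{1-\tfrac12\|z+z'\|:\ \|z\|=\|z'\|=1,\ \|z-z'\|\ge\varepsilon\}.$$
The norm is *strictly convex* if its unit sphere contains no segment. In that case $\delta(\varepsilon)>0$ for all $\varepsilon\in(0,2]$, by compactness. Let $R^*(\sigma)$ be the least $R$ with $c_{\sigma^R}=D$.

**Theorem 7.**

1. *If the norm is not strictly convex, there are two linear tests, whose intersection has nonempty interior, such that no schedule made of them is zig-zag-proof.*
2. *If the norm is strictly convex, then $R^*(\sigma)<\infty$ whenever $\rho(\sigma)<\infty$. This includes every linear pipeline.*
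3. *Suppose $\delta(\varepsilon)\ge c\,\varepsilon^p$ on $[0,2]$, for some $c>0$ and $p\ge2$. Then every pipeline satisfies*
$$\tfrac12(\rho(\sigma)+1)\le R^*(\sigma)\le C\rho(\sigma),$$
*where $C$ depends only on $c$ and $p$.*

For $1<p<\infty$, the $\ell_p$ norm satisfies $\delta(\varepsilon)\ge c_p\varepsilon^{\max\{2,p\}}$ with $c_p>0$ independent of $d$ [5, 7], so part 3 applies. Part 1 applies to $\ell_1$ and $\ell_\infty$ when $d\ge2$.

## 6 Discussion

Under Euclidean costs, the saving from zig-zagging in one pass determines the worst-case saving after any number of back-and-forth passes. The saving disappears after finitely many passes, with no secrecy and no change to the thresholds.

A firm will not always want this. When changes are pure manipulation and false positives are forbidden, zig-zagging helps qualified agents clear raised thresholds [6, 11]. Retesting is the appropriate tool when the firm needs its requirements to hold together at the end.

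We have not determined the complexity of computing $\theta(\sigma)$, or of finding the shortest zig-zag-proof schedule for a given pipeline. The correct base of the exponential in Theorem 6 is also open.

## 7 Proofs of Section 3

Let $x_0,\dots,x_N$ be points different from a center $q$. Let $L$ be the length of the sequence and $r_t=|x_t-q|$. Let $\alpha_t\in[0,\pi]$ be the angle between $x_{t-1}-q$ and $x_t-q$, and put $\psi_t=\sum_{s>t}\alpha_s$. We call $\psi=\psi_0$ the *sweep* of the sequence about $q$. The first lemma is the classical unfolding argument.

**Lemma 8 (Unfolding).** *For every $\phi\in[0,\psi]$ and every real $\beta$,*
$$L\ \ge\ |r_0e^{\mathrm i\phi}-r_N|\ \ge\ r_0\sin(\phi+\beta)-r_N\sin\beta .$$

*Proof.* Choose $\lambda\in[0,1]$ with $\lambda\psi=\phi$, and consider the complex numbers $r_te^{\mathrm i\lambda\psi_t}$. Consecutive ones make the angle $\lambda\alpha_t\le\alpha_t$. By the law of cosines, their distance is at most $|x_t-x_{t-1}|$. The triangle inequality gives the first bound. For the second, multiply by $e^{\mathrm i\beta}$ and take imaginary parts. ∎

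**Lemma 9 (Straightening).** *A route for $\tau$ with no point in $P$ has sweep at least $\theta(\tau)$ about $q=\Pi(x_0)$.*

*Proof.* We may assume $\psi<\pi/2$. Put $\varepsilon=\cos\psi\cdot\min_tr_t$ and
$$y_t=q+\frac{\varepsilon}{\cos\psi_t}\cdot\frac{x_t-q}{r_t}.$$
Each $y_t$ lies on the segment $[q,x_t]$. Every test is convex and contains $q$, so $y_0,\dots,y_N$ is a route for $\tau$. Since $y_0$ lies between $x_0$ and its nearest point in $P$, we have $D(y_0)=\varepsilon/\cos\psi$.

The planar vectors $(\varepsilon,\varepsilon\tan\psi_t)$ have the same norms and the same consecutive angles as the vectors $y_t-q$. Hence
$$|y_t-y_{t-1}|=\varepsilon(\tan\psi_{t-1}-\tan\psi_t),$$
and the new route has length $\varepsilon\tan\psi=D(y_0)\sin\psi$. By Definition 2, $\sin\psi\ge\sin\theta(\tau)$. ∎

**Lemma 10.** *A route for $\tau$ with no point in $P$ has sweep at least $\theta(\bar\tau)$ about $\Pi(x_N)$. Moreover, every route for $\tau$ satisfies*
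$$L+D(x_N)\sin\beta\ \ge\ D(x_0)\sin(\phi+\beta)\tag{2}$$
*whenever $0\le\phi\le\theta(\bar\tau)$ and $0\le\beta\le\pi/2-\phi$.*

*Proof.* The sequence $x_N,x_N,x_{N-1},\dots,x_1$ is a route for $\bar\tau$. Its sweep about $q=\Pi(x_N)$ is at most that of the original route. The first claim now follows from Lemma 9.

If some $x_t$ lies in $P$, then $L\ge D(x_0)$ and (2) holds. Otherwise, apply Lemma 8 about $q$, using $r_N=D(x_N)$ and $r_0\ge D(x_0)$. ∎

**Proof of Theorem 1.** *Part 1.* Taking $\beta=0$ and $\phi=\theta(\bar\tau)$ in (2) gives $\theta(\tau)\ge\theta(\bar\tau)$. Exchanging $\tau$ and $\bar\tau$ gives equality.

*Part 2.* Put $\beta=\theta(\tau')$ and $\phi=\min\{\theta(\tau),\pi/2-\beta\}$. A route for $\tau\tau'$ begins with a route $x_0,\dots,x_N$ for $\tau$. The rest is a route for $\tau'$ from $x_N$, so it has length at least $D(x_N)\sin\beta$. By part 1 and (2), the total length is at least $D(x_0)\sin(\phi+\beta)$.

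*Part 3.* Parts 1 and 2 give the lower bound. For the upper bound we may assume $R\,\theta(\tau)<\pi/2$. Fix $\phi$ with $\theta(\tau)<\phi<\pi/2$, and choose a route for $\tau$ with $L<D(x_0)\sin\phi$. It has no point in $P$. Its sweep about $q=\Pi(x_0)$ is less than $\phi$, since otherwise Lemma 8 with $\beta=0$ would give $L\ge D(x_0)\sin\phi$.

Now retrace this route for $R$ passes:
$$x_0;\quad x_1,\dots,x_N;\quad x_N,\dots,x_1;\quad x_1,\dots,x_N;\quad\dots$$
This is a route for $\tau^{[R]}$ whose sweep about $q$ is less than $R\phi$. Lemma 9 gives $\theta(\tau^{[R]})<R\phi$. Let $\phi$ decrease to $\theta(\tau)$. ∎

**Proof of Corollary 2.** The statement about $\sigma^{[R]}$ is Theorem 1(3). Every schedule made of the tests of $\sigma$ is a subsequence of some $\sigma^{[R]}$, which settles the case $\theta=0$.

The schedule $\sigma^R$ is a subsequence of $\sigma^{[2R-1]}$. Hence
$$\min\{R\theta,\pi/2\}\le\theta(\sigma^R)\le(2R-1)\theta,$$
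which gives the two bounds. For $k=2$, merging consecutive copies turns $\sigma^{[2R-1]}$ into $\sigma^R$. For $\sigma=\bar\sigma$, we have $\sigma^R=\sigma^{[R]}$. ∎

**Proof of Proposition 3.** A route from $x$ that ends at $\Pi(x)$ has length at least $D(x)$. This proves one direction.

Conversely, let the schedule be zig-zag-proof, so that a best response has length $L=D(x_0)$. Suppose it has no point in $P$. By Lemma 10 and Theorem 1(1), its sweep about $\Pi(x_N)$ is at least $\pi/2$. Lemma 8 then gives $L\ge\sqrt{r_0^2+r_N^2}>D(x_0)$, a contradiction.

So some $x_t$ lies in $P$. Reaching it already costs at least $|x_t-x_0|\ge D(x_0)$. Therefore $x_t=\Pi(x_0)$, and the agent does not move again. ∎

The next lemma is the dual of the convex program in [6].

**Lemma 11.** *For a sequence $\tau$ of linear tests $\{y:v_t^\top y\ge b_t\}$,*
$$c_\tau(x)=\max\Big\{\sum_t\lambda_t(b_t-v_t^\top x):\ \lambda\ge0,\ |U_t|\le1\text{ for all }t\Big\},\qquad U_t=\sum_{s\ge t}\lambda_sv_s.$$

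*Proof.* In the increments $\Delta_t=x_t-x_{t-1}$, the Lagrangian is
$$\sum_t\lambda_t(b_t-v_t^\top x)+\sum_t\big(|\Delta_t|-U_t^\top\Delta_t\big).$$
Its infimum over the increments is the first sum if all $|U_t|\le1$, and $-\infty$ otherwise. The objective is finite and convex, and the constraints are affine and feasible. So strong duality holds and the dual optimum is attained. ∎

**Proof of Theorem 4.** By independence, we can translate so that all thresholds are zero. By Lemma 11, $x\mapsto c_\sigma(-x)$ is the support function of
$$K=\Big\{W\mu:\ \mu\ge0,\ \Big|\sum_{i\ge t}\mu_iw_i\Big|\le1\text{ for all }t\Big\}.$$
The same calculation with a single move shows that $x\mapsto D(-x)$ is the support function of $K_0=\{W\mu:\mu\ge0,\ |W\mu|\le1\}$. Both sets are compact and convex. Hence $D\le\rho\, c_\sigma$ if and only if $K_0\subseteq\rho K$. Since $W\mu$ determines $\mu$, this proves (1).

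For nonzero vectors $a,b$, we have
$$\min_{s\ge0}\frac{|sa+b|}{|b|}=\sin\big(\min\{\angle(-a,b),\pi/2\}\big).$$
Applying this at each cut turns (1) into the formula for $\theta$.

Finally, let $a=W\mu$ and $b=W\nu$ be unit vectors, where $\mu$ and $\nu$ have disjoint supports. Then $|\mu+\nu|=|\mu-\nu|$, so
$$\tan\tfrac12\angle(-a,b)=\frac{|a+b|}{|a-b|}\ge\frac1\chi.$$
This last step is Wielandt's inequality [10]. ∎

**Proof of Theorem 5.** Take a route and let $x(s)$, $s\in[0,1]$, trace its polygonal curve. If the curve meets $P$, its length is at least $D(x_0)$. Assume that it does not.

Split the curve at $x(s)$. Let $\psi^-(s)$ and $\psi^+(s)$ be the sweeps of the two parts about $\Pi(x(s))$. These functions are continuous, and $\psi^-(0)=\psi^+(1)=0$. So for some $s$ they have a common value $\gamma$. Fix this $s$ and put $q=\Pi(x(s))$.

We claim that $\gamma\ge\arcsin(1/\kappa)$. We may assume $\gamma<\pi/2$. Let $y\in[q,x(s)]$ be at a small distance $\varepsilon$ from $q$, so that $D(y)=\varepsilon$. Each $H_i$ contains a point $x_t$ of the route, and hence the segment $[q,x_t]$. This segment makes an angle at most $\gamma$ with $[q,x(s)]$. Therefore $\operatorname{dist}(y,H_i)\le\varepsilon\sin\gamma$ for all $i$, and so $1\le\kappa\sin\gamma$.

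The whole curve has sweep $2\gamma$ about $q$. Apply Lemma 8 with $\beta=0$ and $\phi=\min\{2\arcsin(1/\kappa),\pi/2\}$. Since $|x_0-q|\ge D(x_0)$, this proves the first statement. The second follows from Theorem 1(2) and $\arcsin(1/\kappa)\ge1/\kappa$. ∎

## 8 Proofs of Section 4

### 8.1 Upper Bounds

Since $\theta\ge\sin\theta\ge1/\rho$, Corollary 2 gives $N(k,\rho)\le k\lceil\pi\rho/2\rceil$.

For the second bound, consider each nonempty $S\subseteq[k]$ whose boundary hyperplanes share a point $q_S\in P$. In $\operatorname{cone}(w_i:i\in S)$, choose a maximal set of unit vectors with pairwise angles above $\pi/4$. Their pairwise distances exceed $2/3$, and they span at most $k$ dimensions. Comparing volumes shows that there are at most $4^k$ of them.

For each chosen $v$, use the test $\{y:v^\top y\ge v^\top q_S\}$. It contains $P$ and does not depend on the choice of $q_S$. There are at most $8^k$ tests in all.

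Let $x\notin P$, and let $S$ be the set of constraints that are tight at $\Pi(x)$. Then $\Pi(x)-x\in\operatorname{cone}(w_i:i\in S)$. By maximality, some $v$ chosen for $S$ is within angle $\pi/4$ of this vector. So $x$ is at distance at least $D(x)/\sqrt2$ from the corresponding test. The new tests thus have intersection $P$ and $\kappa\le\sqrt2$. By Theorem 5, one pass through them is zig-zag-proof.

### 8.2 Lower Bound

We first record what simulation requires.

**Lemma 12.** *Let $P=\{y:W^\top y\ge0\}$, where $W$ has independent columns. Suppose the tests $\{y:v_t^\top y\ge b_t\}$ have sequential cost $D$. Then $v_t=W\nu_t$ for nonzero vectors $\nu_t\ge0$. Moreover, every $\mu\ge0$ with $|W\mu|=1$ can be written as*
$$\mu=\sum_t\lambda_t\nu_t,\qquad\lambda_t\ge0,\quad|W(\lambda_t\nu_t)|\le2 .$$

*Proof.* Agents in $P$ have cost zero, so every test contains the cone $P$. Thus $b_t\le0$ and $v_t^\top y\ge0$ on $P$. Farkas' lemma gives the vectors $\nu_t$.

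Put $u=W\mu$. Since $0\in P$ and $u^\top y\ge0$ on $P$, we have $D(-u)=1$. Lemma 11 at $x=-u$ gives multipliers with
$$1=\sum_t\lambda_tb_t+U_1^\top u\le U_1^\top u\le|U_1|\le1.$$
Hence $U_1=u$, and independence gives $\mu=\sum_t\lambda_t\nu_t$. Finally, $|\lambda_tv_t|=|U_t-U_{t+1}|\le2$, where an empty sum is zero. ∎

**The construction.** Fix an integer $n\ge2$ and a real $T\ge\sqrt n$. Take $3n$ orthonormal vectors $e_j$ and $f_{j,a}$, where $j=1,\dots,n$ is read cyclically and $a\in\{0,1\}$. A *block* consists of the $2n$ tests $w_{j,a}^\top y\ge0$, in lexicographic order, where
$$w_{j,a}=e_{j+1}-e_j+\frac{f_{j,a}}{T\sqrt n}.$$
These normals are independent. The two tests with a given $j$ form a *layer*. For $\mu\ge0$ with layer sums $m_j=\mu_{j,0}+\mu_{j,1}$,
$$|W\mu|^2=\sum_j(m_j-m_{j-1})^2+\frac{|\mu|^2}{T^2n}.\tag{3}$$
The pipeline consists of $B$ blocks in mutually orthogonal subspaces, run one after another.

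**Lemma 13.** *This pipeline has zig-zag ratio at most $5T$.*

*Proof.* We use (1). By orthogonality it suffices to treat one block. Let $\mu\ge0$ and $|W\mu|=1$. By (3) and Cauchy–Schwarz, $\sum_jm_j\le\sqrt2\,nT$, and any two layer sums differ by at most $\sqrt n\le T$. So every $m_j$ is at most $M=(1+\sqrt2)T$.

A suffix $\mu'$ of $\mu$ has layer sums $(0,\dots,0,m',m_{j+1},\dots,m_n)$ with $0\le m'\le m_j$. At most three of its nonzero cyclic differences are new, and each has absolute value at most $M$. Hence $|W\mu'|^2\le1+3M^2\le25T^2$. ∎

**Lemma 14.** *Every sequence of linear tests that simulates this pipeline has length at least $B\min\{2^{n-1},nT/3\}$.*

*Proof.* Take the vectors $\nu_t$ from Lemma 12. Fix a block, and let $N'$ be the number of indices $t$ for which $\nu_t$ is supported in that block. It suffices to show that $N'<2^{n-1}$ implies $N'\ge nT/3$.

A *transversal* $S$ picks one test from each layer of the block. There are $2^n$ transversals, so at least half of them are not the support of any $\nu_t$. Let $S$ be one of these. By (3), the vector $\mu=T\mathbf 1_S$ has $|W\mu|=1$. Decompose it as in Lemma 12.

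Let $s_t$ be the size of the support of $\nu_t$. If $\lambda_t>0$, this support is a proper subset of $S$. Each nonzero layer of $\lambda_t\nu_t$ is then within $s_t$ steps of a zero layer. By (3), the squared differences of its layer sums total at most $4$. By Cauchy–Schwarz, each of its $s_t$ nonzero entries is at most $2\sqrt{s_t}$. Summing the entries of $\mu$ gives
$$nT\le\sum_t2s_t^{3/2}\,\mathbf 1[\operatorname{supp}\nu_t\subseteq S].$$

A uniformly random transversal contains a given set of size $s$ with probability at most $2^{-s}$. Averaging over all transversals therefore gives
$$\frac{nT}2\le N'\max_{s\in\mathbb N}2^{1-s}s^{3/2}=\sqrt2\,N'.$$
Hence $N'\ge nT/3$. ∎

**Choosing the parameters.** If $k\le3$ or $\rho\le10$, use the tests $y_i\ge0$ for $i\in[k]$. They have ratio $1$ by (1). Lemma 12, applied to each coordinate vector, shows that simulating them takes at least $k$ tests. This exceeds the claimed bound.

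Otherwise put
$$T=\rho/5,\qquad n=\min\{\lfloor k/2\rfloor,\lfloor T^2\rfloor\},\qquad B=\lfloor k/(2n)\rfloor\ge k/(4n).$$
The pipeline has at most $k$ tests, and its ratio is at most $\rho$ by Lemma 13.

If $nT/3\le2^{n-1}$, Lemma 14 gives at least $k\rho/60$ tests. This case always applies when $n=\lfloor T^2\rfloor$, because then $nT\le n\sqrt{n+1}\le3\cdot2^{n-1}$. In the remaining case $n=\lfloor k/2\rfloor$, and Lemma 14 gives at least $2^{n-1}\ge2^{k/2}/3$ tests. This proves Theorem 6. ∎

## 9 Proofs of Section 5

A *norming functional* of a unit vector $z$ is a linear functional $\ell$ of dual norm $1$ with $\ell(z)=1$.

**Proof of Theorem 7(1).** Let the segment $[m-e,m+e]$, with $e\ne0$, lie on the unit sphere. A norming functional $\ell$ of $m$ satisfies $\ell(m\pm e)\le1$, so $\ell(e)=0$. Choose a linear functional $g$ with $g(m)=0$ and $g(e)=3$. Define
$$H_\pm=\{y:\ell(y)\le\pm g(y)\}.$$
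Their intersection $P$ has $-m$ in its interior, and $\ell\le0$ on $P$.

Put $x_t=2^{-t}(m+(-1)^te/3)$. Then $x_t\in H_+$ for even $t$ and $x_t\in H_-$ for odd $t$. Also $D(x_0)\ge\ell(x_0)=1$. Each step
$$x_{t-1}-x_t=2^{-t}\big(m+(-1)^{t-1}e\big)$$
has norm $2^{-t}$. So $x_0$ passes any finite alternating schedule $H_-,H_+,H_-,\dots$ at cost less than $1$. Every schedule made of the two tests is a subsequence of such a schedule. ∎

**Setup for parts 2 and 3.** An agent can follow a best response to $\sigma$, walk back, and repeat. Thus $c_{\sigma^R}\le(2R-1)c_\sigma$, which proves the lower bound in part 3.

From now on assume $\rho=\rho(\sigma)<\infty$. This holds for linear pipelines by Hoffman's theorem and the equivalence of norms, since $c_\sigma(x)\ge\max_i\operatorname{dist}(x,H_i)$.

Let $a_R=1/\rho(\sigma^R)$, with $a_0=0$. A route for $\sigma^{R+1}$ begins with a route $x_0,\dots,x_k$ for $\sigma$, of length $L$ say. Its total length is at least
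$$L+a_RD(x_k).\tag{4}$$
If some $x_t$ lies in $P$, then $L\ge D(x_0)$ and there is nothing to prove. Otherwise, place the origin at a point of $P$ nearest to $x_k$. Write $r_t=\|x_t\|$ and $z_t=x_t/r_t$. Then $r_0\ge D(x_0)$ and $r_k=D(x_k)$.

Put $\psi=\sum_t\|z_t-z_{t-1}\|$ and $\varepsilon=\min_tr_t$. By convexity, the points $\varepsilon z_t$ form a route for $\sigma$ of length $\varepsilon\psi$. Since $D$ is 1-Lipschitz,
$$\varepsilon=D(\varepsilon z_k)\le D(\varepsilon z_0)+\varepsilon\psi\le(\rho+1)\varepsilon\psi .$$
Therefore
$$\psi\ge\frac1{\rho+1}.\tag{5}$$

**Proof of Theorem 7(2).** By (5), some $t$ has $\|z_t-z_{t-1}\|\ge\varepsilon_0$, where $\varepsilon_0=1/(k(\rho+1))$. Put $\gamma=\min\{1,2\delta(\varepsilon_0)\}>0$. A norming functional $\ell$ of $z_{t-1}$ satisfies
$$\ell(z_t)\le\|z_{t-1}+z_t\|-1\le1-\gamma.$$
Hence $\|x_{t-1}-x_t\|\ge r_{t-1}-(1-\gamma)r_t$. The earlier steps cost at least $r_0-r_{t-1}$. The later ones cost at least $|r_t-r_k|\ge(1-\gamma)(r_t-r_k)$. Adding these gives $L+(1-\gamma)r_k\ge r_0$. By (4), $a_{R+1}=1$ as soon as $a_R\ge1-\gamma$.

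It remains to show that $a_R\to1$. In a route for $\sigma^R$ of length $\Lambda$, some pass has length at most $\Lambda/R$. Its starting point $y$ has $D(y)\le\rho\Lambda/R$. So $D(x_0)\le\Lambda+\rho\Lambda/R$, and $a_R\ge1/(1+\rho/R)$. ∎

**Proof of Theorem 7(3).** Put
$$C_0=(2c)^{-1/p}+2,\qquad K=2pC_0,\qquad A(\phi)=1-(1-\phi/K)_+^p\quad(\phi\ge0).$$
The nondecreasing function $A$ takes the place of the sine in (2). We claim that for every $\beta\ge0$,
$$L+r_kA(\beta)\ge r_0A(\beta+\psi).\tag{6}$$
Together with (4) and (5), this gives $a_R\ge A(R/(\rho+1))$ by induction. Hence $R^*\le\lceil K(\rho+1)\rceil\le(2K+1)\rho$.

To prove (6), parametrize the polygonal curve of the route by arclength as $x(s)$, $s\in[0,L]$. If it meets the origin, then $L\ge r_0$ and (6) holds. Otherwise $r=\|x\|$ and $z=x/r$ are Lipschitz functions of $s$. At almost every $s$, set
$$\eta=1+r'\in[0,2],\qquad\omega=r\|z'\|=\|x'-r'z\|\le2.$$

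Let $\ell$ be a norming functional of $z(s)$. The function $r-\ell(x)$ is nonnegative and vanishes at $s$, so $r'=\ell(x')$. Hence $\|z-x'\|\ge\ell(z-x')=2-\eta$. The modulus of convexity, applied to the unit vectors $z$ and $-x'$, gives $c\|z+x'\|^p\le\eta/2$. Therefore
$$\omega\le\|x'+z\|+\eta\le C_0\eta^{1/p}.$$

Let $\phi(s)=\beta+\int_s^L\|z'\|$, and put $b=(1-\phi/K)_+$ and $F=rA(\phi)$. Then
$$-F'=(1-\eta)(1-b^p)+\frac pKb^{p-1}\omega .$$
So $-F'\le1$ is equivalent to
$$\frac pKb^{p-1}\omega\le b^p+(1-b^p)\eta.\tag{7}$$
If $b^p\ge1/2$, the left side is at most $2p/K\le1/2$, and (7) holds. If $b^p<1/2$, the left side is at most $\frac12b^{p-1}\eta^{1/p}\le\frac12(b^p+\eta)$ by Young's inequality, and (7) holds again.

Integrating gives $F(0)\le F(L)+L$. Since $\int_0^L\|z'\|\ge\psi$, this proves (6). ∎

## References

1. S. Alexander, V. Kapovitch and A. Petrunin. *An Invitation to Alexandrov Geometry: CAT(0) Spaces.* Springer, 2019. arXiv:1701.03483.
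2. H. Bauschke and J. Borwein. On projection algorithms for solving convex feasibility problems. *SIAM Review* 38, 1996.
3. M. Brückner and T. Scheffer. Stackelberg games for adversarial prediction problems. *KDD*, 2011.
4. D. Burago, S. Ferleger and A. Kononenko. Uniform estimates on the number of collisions in semi-dispersing billiards. *Annals of Mathematics* 147, 1998.
5. J. Clarkson. Uniformly convex spaces. *Transactions of the AMS* 40, 1936.
6. L. Cohen, S. Sharifi-Malvajerdi, K. Stangl, A. Vakilian and J. Ziani. Sequential strategic screening. *ICML*, 2023.
7. O. Hanner. On the uniform convexity of $L^p$ and $l^p$. *Arkiv för Matematik* 3, 1956.
8. M. Hardt, N. Megiddo, C. Papadimitriou and M. Wootters. Strategic classification. *ITCS*, 2016.
9. A. Hoffman. On approximate solutions of systems of linear inequalities. *Journal of Research of the National Bureau of Standards* 49, 1952.
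10. R. Horn and C. Johnson. *Matrix Analysis*, 2nd ed., §7.4. Cambridge University Press, 2013.
11. X. Qiu and L. Shan. Multi-dimensional test design. arXiv:2502.12264, 2025.
12. Ya. Sinai. Billiard trajectories in a polyhedral angle. *Russian Mathematical Surveys* 33, 1978.
13. K. Stangl. *Fairness, Accuracy, and Unreliable Data.* PhD thesis, arXiv:2408.16040, 2024.
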